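# Locally Optimal Causal Models Match Every Small Stochastic Finite Growth Model to Within ε per Symbol

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic finite growth model (SFGM) generates the $d$ symbols of an observation in an order and grouping that may change from run to run. With recursion these models are the probabilistic circuits. Reestimation improves their likelihood only locally, and only for a given graph. We identify a kind of local optimum that carries a global guarantee. Suppose that a causal (autoregressive) model cannot be improved appreciably by occasionally forcing the values of $L$ symbols. Then no SFGM of size $S$, whatever its graph and parameters, has a log likelihood higher by more than $O(\log S/L)$ per symbol. Nothing is assumed about the data.

For a fixed alphabet, a climbing algorithm comes within $\epsilon$ per symbol of the best SFGM in time $d^{O(\log S/\epsilon)}$ per observation and returns a model of size $S^{O(1/\epsilon)}$. An online reestimation algorithm attains the same accuracy after $S^{O(1/\epsilon)}$ observations. The time exponent is optimal for statistical query algorithms when $S\ge d^2$, $\epsilon\le 1/100$ and $\ln S/\epsilon\le\sqrt d$. The learned model is not an SFGM, and for a small constant $\epsilon$, requiring one makes the problem NP-hard under randomized reductions.

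We also show that on the binary symmetric channel, between the cutoff rate and capacity, nonlinear time orderings do not improve the exponent relating a code's error probability to the size of its graph.

Keywords: *Finite Growth Model, Probabilistic Circuit, Maximum Likelihood, Agnostic Learning, Universal Prediction, Statistical Query, Trellis Code.*

## 1 Introduction

Hidden Markov models (HMM), stochastic transducers and stochastic context free grammars (SCFG) all explain an observation by a hidden sequence of generation steps. Ristad and Yianilos [19] placed them in one framework, the finite growth model, in which different paths may generate an observation's components in different orders and groupings. Its recursive stochastic form is now called a sum-product network or probabilistic circuit [18]. Their aim was to maximize a model's value on training data. Baum-Welch/EM does so locally, for a graph supplied by the designer, and they give an example in which it misses the global optimum.

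We ask how close one can come to the best value attained by *any* SFGM of a given size, on data about which nothing is assumed. Let $d$ be the number of symbols in an observation, $q$ the alphabet size and $S$ the model size. For $16\ln S/d\le\epsilon\le1$ we show that:

1. a causal model is within $\epsilon$ nats per symbol of every SFGM of size $S$, provided that no *patch* on $O(\log S/\epsilon)$ symbols raises its average log likelihood by more than a threshold $S^{-O(\log q/\epsilon)}$;

2. such a model, of size $S^{O(\log q/\epsilon)}$, can be found in time $(qd)^{O(\log S/\epsilon)}$ per observation, and the same accuracy is attained online after $S^{O(\log q/\epsilon)}$ observations;

3. the exponent $\log S/\epsilon$ is optimal for statistical query algorithms on binary data, when $S\ge d^2$, $\epsilon\le1/100$ and $\ln S/\epsilon\le\sqrt d$; and

4. for a small constant $\epsilon$, no quasi-polynomial algorithm gives this guarantee with an SFGM as its output, unless NP has randomized quasi-polynomial algorithms.

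The first two results cover joint, marginal and conditional likelihoods, and unnormalized values such as portfolio returns.

Some allowance for error is needed. Likelihood maximization for probabilistic automata is NP-hard [1], and learning them to small total divergence is as hard as learning noisy parities [13]. When the order of generation is known, per-symbol guarantees go back to Ziv and Lempel [24]. The closest result is that of Sharan, Kakade, Liang and Valiant [20], who show that a window of $O(\log S/\epsilon)$ preceding symbols suffices to predict an HMM. An SFGM offers no such window: the useful context is unknown, and it moves with the hidden path. For circuits there are structure learning heuristics [8] and statistical guarantees [2, 16]. We know of no earlier subexponential algorithm that competes with all circuits of polynomial size on arbitrary data.

The idea behind the first result is short. Let $Q$ generate a string from left to right. For a set $b$ of positions and an assignment $a$ to them, consider the model that writes $a$ on $b$ and follows $Q$ elsewhere. Its likelihood ratio against $Q$ is

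$$\rho_{b,a}(x)=\frac{\mathbf 1[x_b=a]}{\prod_{i\in b}Q(x_i\mid x_{<i})}.$$

A patch mixes a little of this model into $Q$. Now let $b_1,\dots,b_m$ partition the positions, and let $p_j$ be a distribution on $b_j$. Then

$$\frac{\prod_j p_j(x_{b_j})}{Q(x)}=\prod_j\sum_a p_j(a)\,\rho_{b_j,a}(x).$$

This holds for every partition, however it interleaves with the order used by $Q$. If no patch helps, each factor on the right is seldom much larger than $S^2$. Every SFGM is a mixture of such products, with at most $4d/L$ blocks of size at most $L$, and with factors drawn from a stock of only $S^2$. Its advantage over $Q$ is therefore $O((d/L)\log S)$. The learner never has to identify the partition or the graph.

Section 2 defines the models and proves this decomposition, which is a monotone form of depth reduction for arithmetic circuits [22, 21].

Section 3 proves the main theorem and derives both algorithms. The principle that a predictor admitting no simple improvement competes with a whole class appears in work on omniprediction and multicalibration [9, 5]. Our online algorithm uses the specialist update of Freund, Schapire, Singer and Warmuth [7] within an observation, and the Soft-Bayes update of Orseau, Lattimore and Legg [17] between observations. Our contribution is that short patches suffice against every SFGM.

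Section 4 proves the two lower bounds. Section 5 treats familiar models and then turns to a question that closes [19]: whether graphs with nonlinear time orderings might give better codes. For the error exponent on the binary symmetric channel above the cutoff rate, the answer is no.

## 2 Growth Models and Their Pieces

Let $\Sigma$ have $q\ge2$ symbols. The positions $1,\dots,d$, where $d\ge2$, are called *slots*. Running times count arithmetic operations and logarithms.

**Definition 1** *An SFGM is a rooted directed acyclic graph in which each node $u$ has a nonempty set of slots, its scope, and a distribution $F_u$ on assignments to that scope. Nodes are of three kinds:*

1. *A leaf has one slot and any distribution on $\Sigma$.*
2. *A choice node is a convex combination of children with the same scope.*
3. *A product node is the product of two children whose scopes partition its own.*

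*The root has every slot in its scope, and its distribution is denoted $F$. The model has size $S$ if it has at most $S$ nodes.*

Necessarily $S\ge 2d-1\ge3$. A *run* starts at the root, follows one random child of each choice node and both children of each product node, and emits a symbol at each leaf.

The stochastic models of [19] take this form when each vertex becomes a choice node, and each edge becomes the product of its observation model with its destination. Recursion needs one copy of a subgraph for each model application. An explicit table that generates several slots jointly is a choice among products of leaves, and counts toward the size. Parameter tying only shrinks the class. A truncated model of total mass below one may be normalized node by node, which does not lower its value.

**Definition 2** *An observation $x$ consists of a given assignment $y\in\Sigma^A$ to a possibly empty set $A$ of slots, an ordering of the other slots, and a nonzero vector $r_i\in\mathbb R_{\ge0}^\Sigma$ for each $i\notin A$. Its value under $F$ is*

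$$F(x)=\mathbb E_{a\sim F}\Big[\prod_{i\notin A}r_i(a_i)\;\Big|\;a_A=y\Big],$$

*or zero if the condition has probability zero.*

*A causal model $Q$ is told $y$ and visits the other slots in order. Before seeing $r_i$ it names a strictly positive distribution $\pi_i$ on $\Sigma$, which may depend on all that it has seen. Its value is $Q(x)=\prod_{i\notin A}v_i$, where $v_i=\sum_\sigma\pi_i(\sigma)r_i(\sigma)$.*

An ordinary string has $A=\emptyset$, the left-to-right order, and $r_i$ equal to the indicator of its $i$th symbol. Both values are then probabilities. A nonempty $A$ gives conditional probabilities, and $r_i\equiv1$ marginalizes slot $i$.

A *piece* is a distribution $p$ on assignments to a nonempty set $b(p)$ of slots, called its *block*.

**Lemma 1** *Let $F$ have size $S$ and let $1\le L\le d$. There is a set $\mathcal P$ of at most $S^2$ pieces, with blocks of at most $L$ slots, such that $F$ is a mixture of products $p_1\otimes\dots\otimes p_m$ of members of $\mathcal P$. In each product the blocks partition the slots and $m\le4d/L-1$.*

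proof: Let node $u$ have $n$ slots. If $n\le L$, take $F_u$ as a piece. Otherwise follow a run from $u$, moving at each product node to the child with the larger scope, with ties broken in a fixed way. Stop at the first product node $w$ whose larger child has at most $n-L$ slots. This happens because a leaf has one slot. Fewer than $L$ slots of $u$ lie outside the scope of $w$.

Conditioned on stopping at $w$, those slots have a distribution $p_{u,w}$ that depends only on $u$ and $w$. They are independent of the runs from the children $w',w''$ of $w$. So $F_u$ is a mixture of the products $p_{u,w}\otimes F_{w'}\otimes F_{w''}$, where an empty first factor is dropped. Expand $F_{w'}$ and $F_{w''}$ in the same way. Each piece is named by a node or by an ordered pair of distinct nodes, so there are at most $S^2$.

We show by induction that for $n>L$ each product has at most $4n/L-1$ factors. If neither child has more than $L$ slots there are at most $3$. If only the larger does, there are at most $2+4(n-L)/L-1$. If both do, there are at most $1+4n/L-2$. Each bound suffices, and the case $d=L$ is immediate. $\square$

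## 3 From Local to Global Optima

Fix $S$ and $1\le L\le d$, and put

$$\eta=\frac1{S^2q^L},\qquad M=2S^2(2q^2)^L.$$

**Definition 3** *A tile $t$ is a pair of assignments $(c,a)$ to disjoint sets of slots, its context and its nonempty target, having at most $L$ slots in all. It is awake on an observation if $y$ extends $c$ and the target is disjoint from $A$. Its ratio against a causal model is*

$$\rho_t(x)=\prod_{i\in\mathrm{target}(t)}\frac{r_i(a_i)}{v_i}$$

*when it is awake, and $1$ otherwise. Its gain on $x_1,\dots,x_T$ is*

$$\Gamma_t=\sum_{n=1}^T\ln\frac{1+\eta\rho_t(x_n)}{1+\eta}.$$

The number of tiles is $K\le(2qd)^L$.

The gain is the effect of a small change to the model. The *patched* model $Q*t$ runs $Q$ and keeps one further number $z$, initially $\eta$. If $t$ is awake and $i$ is in its target, it names

$$\pi_i'(\sigma)=\frac{\pi_i(\sigma)+z\,\mathbf 1[\sigma=a_i]}{1+z}$$

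and then multiplies $z$ by $r_i(a_i)/v_i$. At all other slots it names $\pi_i$.

**Lemma 2** *The model $Q*t$ is causal and $(Q*t)(x)=Q(x)(1+\eta\rho_t(x))/(1+\eta)$. Patching therefore raises $\sum_n\ln Q(x_n)$ by exactly $\Gamma_t$.*

proof: At a target slot the patched model earns $v_i(1+z')/(1+z)$, where $z'$ is the new value of $z$. These factors telescope, and $z$ ends at $\eta\rho_t(x)$. $\square$

We can now state the main result. The causal model in it may be of any form, and may change from one observation to the next.

**Theorem 1** *Let $x_1,\dots,x_T$ be any observations, and let $Q_n$ be the causal model used on $x_n$. Suppose that every tile has gain at most $G\ge0$. Then every SFGM $F$ of size $S$ satisfies*

$$\sum_{n=1}^T\ln F(x_n)\;\le\;\sum_{n=1}^T\ln Q_n(x_n)+\frac{8\ln S}{L}\,dT+MG.$$

proof: We may assume every $F(x_n)>0$. Take $\mathcal P$ from lemma 1. For $p\in\mathcal P$ let $\mathcal T(p)$ be the set of tiles whose context and target together are exactly $b(p)$. There are at most $(2q)^L$ of them. For $t=(c,a)\in\mathcal T(p)$ write $p_t=p(a\mid c)$, or $0$ if $p(c)=0$.

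First consider one observation $x$. Every awake tile of $\mathcal T(p)$ has as its context the restriction of $y$ to $b(p)\cap A$. So at most $q^L$ are awake, and their values $p_t$ sum to at most one. Define

$$R_p(x)=\sum_{t\in\mathcal T(p)\ \text{awake}}p_t\,\rho_t(x).$$

Conditioning a mixture of products on $a_A=y$ gives a mixture of products of the conditioned pieces. Hence $F(x)$ is at most the value of one such product. Divide that value by $Q(x)=\prod v_i$, block by block. A piece with $b(p)\subseteq A$ contributes $1$, and any other contributes $R_p(x)$. Each contribution is at most $S^2(1+R_p(x)/S^2)$, and the pieces in the product are distinct. Therefore

$$\ln\frac{F(x)}{Q(x)}\le2\Big(\frac{4d}L-1\Big)\ln S+\sum_{p\in\mathcal P}\ln\Big(1+\frac{R_p(x)}{S^2}\Big).\tag{1}$$

The right side no longer refers to the hidden partition.

Next put $w_{p,t}=p_t/S^2+\eta$. On any one observation the awake pairs $(p,t)$ have total weight at most $1+S^2q^L\eta=2$. Also $w_{p,t}\le2/S^2$, so all pairs together have weight at most $2(2q)^L=\eta M$.

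For nonnegative $z_j$ we have $\ln(1+\sum z_j)\le\sum\ln(1+z_j)$. For $w\ge\eta$, concavity gives $\ln(1+w\rho)\le(w/\eta)\ln(1+\eta\rho)$. Thus

$$\ln\Big(1+\frac{R_p(x)}{S^2}\Big)\le\sum_{t\in\mathcal T(p)\ \text{awake}}\frac{w_{p,t}}\eta\,\ln(1+\eta\rho_t(x)).\tag{2}$$

Suppose $t$ is awake on $n_t$ observations. The sum of $\ln(1+\eta\rho_t)$ over them is $\Gamma_t+n_t\ln(1+\eta)\le G+\eta n_t$. Summing Eq. 2 over all pieces and observations therefore gives at most

$$\sum_{p,t}\frac{w_{p,t}}\eta\,(G+\eta n_t)\le MG+2T.$$

Finally sum Eq. 1 over the observations. Since $\ln S\ge1$, its term $-2T\ln S$ absorbs the $2T$. $\square$

The proof is unchanged if the observations carry nonnegative weights of total $T$, so it also applies to expectations.

For the rest of this section we take

$$16\ln S/d\le\epsilon\le1,\qquad L=\lceil16\ln S/\epsilon\rceil.\tag{3}$$

The middle term of theorem 1 is then at most $\epsilon dT/2$. Also $M=S^{O(\log q/\epsilon)}$ and $K=(qd)^{O(\log S/\epsilon)}$.

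### 3.1 Climbing

The first algorithm applies patches until none is worth applying.

**Algorithm 1**

```
procedure Climb(x_1, ..., x_T)
    Q = the model that always names the uniform distribution
    while some tile t has gain Γ_t > εdT/(2M) against Q
        Q = Q * t
    return Q
```

**Theorem 2** *Assume Eq. 3. On any observations algorithm 1 stops after at most $N=\lfloor2M\ln q/\epsilon\rfloor$ patches and takes $T(qd)^{O(\log S/\epsilon)}$ time. Its result satisfies*

$$\sum_n\ln Q(x_n)\ge\sum_n\ln F(x_n)-\epsilon dT$$

*for every SFGM $F$ of size $S$, and can be evaluated on a new observation in $O(Ndq)=S^{O(\log q/\epsilon)}$ time.*

proof: No causal model has value above $\prod_i\max_\sigma r_i(\sigma)$, and the uniform model is within a factor $q^d$ of this. So the total gain available is at most $Td\ln q$, and lemma 2 bounds the number of patches. Each iteration examines $K$ tiles on $T$ observations. At termination theorem 1 applies with $G=\epsilon dT/(2M)$. Each patch adds $O(q)$ operations per slot to an evaluation. $\square$

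For fixed $q$ and $\epsilon$ only the search is quasi-polynomial. The model is of polynomial size, and so is the amount of data needed for it to generalize. Write $\mathrm{KL}$ for Kullback-Leibler divergence in nats.

**Corollary 1** *Assume Eq. 3 and let $D$ be any distribution on $\Sigma^d$. Given $S^{O(\log q/\epsilon)}$ independent samples, algorithm 1 returns a distribution $Q$ with*

$$\mathbb E\,\mathrm{KL}(D\|Q)\le\inf_F\mathrm{KL}(D\|F)+2\epsilon d,$$

*where $F$ ranges over all SFGMs of size $S$.*

proof: There are at most $(K+1)^N$ possible results. By lemma 2 each has $0\le-\ln Q(x)\le B$, where $B=d\ln q+N\eta$. By Hoeffding's lemma, the expected maximum over them of true loss minus average training loss is at most $B\sqrt{N\ln(K+1)/(2T)}$. This is at most $\epsilon d$ for a value of $T$ of the stated order. Now take expectations in theorem 2 for each fixed $F$. $\square$

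### 3.2 Online Reestimation

The second algorithm keeps a weight $\nu_t$ for every tile, initially $1/K$, and sees each observation once. A sweep through the slots computes a responsibility $\gamma_t$ for each tile, and the weights are then moved toward these. We write $a_t(i)$ for the symbol that $t$ assigns to target slot $i$.

**Algorithm 2**

```
procedure Reestimate(x)
    γ = ν
    for each slot i not in A, in order
        J = the awake tiles whose target contains i
        for each symbol σ
            π_i(σ) = (sum of γ_t over t in J with a_t(i) = σ)
                     / (sum of γ_t over t in J)
        name π_i, receive r_i, and compute v_i
        for t in J
            γ_t = γ_t · r_i(a_t(i)) / v_i
    ν = (ν + ηγ) / (1 + η)
```

**Theorem 3** *Algorithm 2 takes $O(LK)$ time per observation. On any sequence of observations, even one chosen adaptively, and for every SFGM $F$ of size $S$,*

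$$\sum_{n=1}^T\ln\frac{F(x_n)}{Q_n(x_n)}\le\frac{8\ln S}L\,dT+M\ln K.$$

*Under Eq. 3 the right side is at most $\epsilon dT$ once $T\ge 2M\ln K/(\epsilon d)$, which is $S^{O(\log q/\epsilon)}$.*

proof: The weights $\nu_t$ stay positive. A tile with empty context and target $\{i\}$ is untouched until slot $i$, so $\pi_i$ is strictly positive. By the definition of $v_i$, the step at slot $i$ preserves $\sum_{t\in J}\gamma_t$. Hence $\gamma$ and $\nu$ always sum to one.

After the sweep $\gamma_t=\nu_t\rho_t(x)$. After $T$ observations, therefore, $\nu_t=e^{\Gamma_t}/K$. This is at most one, so theorem 1 applies with $G=\ln K$. Each tile is visited at most $L$ times in a sweep. $\square$

Naming a tile can cost $L\ln(2qd)$ nats, more than the $L\ln q$ it could save on one observation. The reestimation step is what spreads that cost over the whole sequence.

## 4 Computational Complexity

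Our algorithms take quasi-polynomial time and do not return an SFGM. This section gives a lower bound addressing each feature.

### 4.1 The Exponent

A statistical query algorithm [12] with tolerance $\zeta$ submits functions $\phi:\{0,1\}^d\to[-1,1]$ and is told $\mathbb E_D\phi$ to within $\zeta$.

Algorithm 1 can be run in this way. Put $g=\epsilon d/(2M)$, estimate each expected gain to within $g/4$, and apply a patch whenever its estimate exceeds $3g/4$. Each patch gains more than $g/2$, so there are at most $2N+1$. At termination no expected gain exceeds $g$, and theorem 1 applies. The queried functions are bounded by $d\ln q+(2N+2)\eta$. For $q=2$, both the number of queries and $1/\zeta$ are then $d^{O(\log S/\epsilon)}$.

**Theorem 4** *There is $c>0$ such that the following holds for large $d$. Let $S\ge d^2$, $\epsilon\le1/100$ and $\ln S/\epsilon\le\sqrt d$. Suppose that for every binary SFGM $D$ of size $S$, a statistical query algorithm returns with probability $2/3$ a distribution $Q$, in any representation, with $\mathrm{KL}(D\|Q)\le\epsilon d$. Then it makes more than $d^{c\ln S/\epsilon}$ queries, or has tolerance below $d^{-c\ln S/\epsilon}$.*

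proof: Put $k=\lfloor(\log_2S)/3\rfloor$ and $\ell=\lfloor k/(12\epsilon)\rfloor$. Then $8k\le\ell\le\sqrt d/2$ and $\ell=\Theta(\ln S/\epsilon)$. There is a $k$-dimensional subspace $W\subseteq\mathbb F_2^\ell$ whose nonzero words have weight at least $\ell/4$. Indeed, each nonzero combination of $k$ random words is lighter than this with probability at most $e^{-\ell/8}<2^{-k}$.

Choose $m=\lfloor d/(2\ell)\rfloor$ disjoint ordered $\ell$-tuples of slots uniformly at random. Let $D$ be uniform on the strings whose restriction to each tuple is orthogonal to $W$. Generating one tuple at a time while remembering the partial syndrome gives an SFGM of size $6d\,2^k\le S$. The entropy of $D$ falls short of $d\ln2$ by

$$mk\ln2\ge\frac{dk\ln2}{4\ell}\ge2\epsilon d.\tag{4}$$

Let $U$ be uniform on $\{0,1\}^d$ and fix a query $\phi$. Let $D_j$ impose the constraints of the first $j$ tuples, so that $D_0=U$ and $D_m=D$. Fix the first $j-1$ tuples, which leave $n\ge d/2$ slots. Average $\phi$ over the slots of those tuples under $D_{j-1}$, obtaining a function $\psi$ of the remaining $n$ bits with $|\psi|\le1$.

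The difference $\mathbb E_{D_j}\phi-\mathbb E_{D_{j-1}}\phi$ is a sum of Fourier coefficients of $\psi$, one for each nonzero $w\in W$. Over the choice of the $j$th tuple, the coefficient for $w$ is indexed by a uniformly random set of $|w|$ slots. By Parseval's identity its expected magnitude is at most

$$\binom n{|w|}^{-1/2}\le(n/\ell)^{-\ell/8}\le d^{-\ell/16}.$$

Summing over $w$ and $j$, the expectation of $|\mathbb E_D\phi-\mathbb E_U\phi|$ over the tuples is at most $d\,2^kd^{-\ell/16}\le\zeta^3$, where $\zeta=d^{-\ell/60}$. So this difference exceeds $\zeta$ with probability at most $\zeta^2$.

Suppose the algorithm has tolerance at least $\zeta$ and makes at most $1/\zeta$ queries. Fix its coins and answer every query according to $U$. This fixes its queries and its result $Q$. Add one more query, the indicator of

$$E=\{x:2^dQ(x)\ge e^{\epsilon d/2}\}.$$

With probability at least $1-2\zeta$ over the tuples, all these answers are valid for $D$. In that case $D(E)\le e^{-\epsilon d/2}+\zeta<\epsilon/2$, and so

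$$\mathbb E_D\ln(2^dQ(x))\le D(E)\,d\ln2+\epsilon d/2<\epsilon d.$$

With Eq. 4 this gives $\mathrm{KL}(D\|Q)>\epsilon d$. Averaging over the coins, there is a $D$ on which the algorithm succeeds with probability at most $2\zeta$. $\square$

The same example shows that long patches are needed in theorem 1. Any set of fewer than $\ell/4$ slots is uniform under $D$. By Jensen's inequality no tile of that size has positive expected gain against $U$, although $U$ loses $2\epsilon d$.

### 4.2 Returning a Growth Model

Leland and Choi [15] show that it is NP-hard to approximate a given distribution within bounded divergence by a tractable model. Our demand is weaker. We allow an error linear in $d$, measured only against the best SFGM of linear size.

**Theorem 5** *There is $\epsilon_0>0$ with the following property. Suppose an algorithm, given samples from an arbitrary distribution $D$ on $\{0,1\}^d$, runs in nondecreasing time $\tau(d)$ with $d\le\tau(d)\le e^{\sqrt d}$. Suppose that with probability $2/3$ it returns an SFGM $Q$, of any size, such that*

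$$\mathrm{KL}(D\|Q)\le\mathrm{KL}(D\|F)+\epsilon_0d$$

*for every SFGM $F$ of size $10d$. Then every problem in NP has a bounded-error randomized algorithm with time $\tau(n^{O(1)})^{O(1)}$.*

proof: We use two known facts. First, there is $\delta>0$ such that estimating the independence number $\alpha$ of a cubic graph on $n$ vertices to within $\delta n$ is NP-hard [3, 4]. Put $\theta=\delta/7$.

Second, there is a constant $\Delta$ such that for every square $h$ one can construct in polynomial time a $\Delta$-regular bipartite multigraph, with $h$ vertices on each side, satisfying

$$\big|e(X,Y)-\Delta|X||Y|/h\big|\le\theta\Delta\sqrt{|X||Y|}\tag{5}$$

for all subsets $X,Y$ of the two sides. Here $e(X,Y)$ counts the edges between them. Powers of the Margulis expander serve [10].

Given a cubic graph $H$, replace each vertex by a *cloud* of $h=n^2$ points. Replace each edge by a copy of the expander joining two clouds. There is one slot for each point and one for each new edge, so $d=nh(1+3\Delta/2)$. Under $D$ the edge bits are independent and uniform, and the bit of a point is the parity of its edges. Write $\lambda(F)=\mathbb E_D[-\log_2F(x)]$.

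Take a maximum independent set of $H$. The $\alpha h$ parity checks at the points of its clouds involve disjoint sets of slots. The uniform distribution subject to these checks is an SFGM of size $10d$ with $\lambda=d-\alpha h$.

We claim that for large $n$, every SFGM $F$ of size $s\le e^{2\sqrt d}$ has

$$\lambda(F)\ge d-(\alpha+6\theta n)h.\tag{6}$$

The distribution $D$ is uniform on a linear code. Its dual words correspond to sets $X$ of points: the word of $X$ consists of the slots of those points and of the edges leaving $X$. For a block $b$, let $\kappa(b)$ be the dimension of the space of dual words supported in $b$, and let $V_b$ be the union of their sets $X$. Then $\kappa(b)\le|V_b|\le|b|$, and every edge leaving $V_b$ lies in $b$.

Put $L=\lfloor\theta h\rfloor$ and consider any partition of the slots into blocks of size at most $L$. The sets $V_b$ are disjoint. No edge joins two of them, since it would lie in both blocks. Let $f_u$ be the fraction of cloud $u$ that they cover.

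For an edge $uv$ of $H$, count the edges between the covered parts of the two clouds. Applying Eq. 5 to these parts gives at least $\Delta h(f_uf_v-\theta)$. Applying it to each $V_b$ separately gives at most $\Delta L+\theta\Delta h$. Hence $f_uf_v\le3\theta$.

Select each vertex $u$ of $H$ independently with probability $f_u$, and delete one end of each edge with both ends selected. This shows $\alpha\ge\sum_uf_u-(3n/2)\cdot3\theta$. Therefore every such partition satisfies

$$\sum_b\kappa(b)\le h\sum_uf_u\le(\alpha+9\theta n/2)h.$$

Now apply lemma 1 to $F$. The marginal of $D$ on $b$ is uniform on $2^{|b|-\kappa(b)}$ assignments. So

$$Z(x)=1+\sum_{p\in\mathcal P}2^{|b(p)|-\kappa(b(p))}\,p(x_{b(p)})$$

has expectation at most $1+s^2$. Bounding the mixture by its largest product gives

$$F(x)\le Z(x)^{4d/L}\,2^{(\alpha+9\theta n/2)h-d}.$$

By Jensen's inequality $(4d/L)\,\mathbb E\log_2Z=O(n^{5/2})=o(nh)$. This proves Eq. 6.

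Choose $\epsilon_0=\theta\ln2/(1+3\Delta/2)$, so that $\epsilon_0d$ nats is $\theta nh$ bits. Run the algorithm on $D$, and let $Q'$ be the equal mixture of its result and the uniform distribution. Mixing raises the loss by at most one bit and adds $O(d)$ nodes. When the algorithm succeeds,

$$\alpha-2\theta n\le\frac{d-\lambda(Q')}h\le\alpha+6\theta n.$$

Since $0\le-\log_2Q'(x)\le d+1$, a constant number of fresh samples estimates the middle quantity to within $\theta n$ with probability $0.99$. We obtain $\alpha$ to within $\delta n$, and the median of repeated trials reduces the probability of error. $\square$

## 5 Applications

### 5.1 Hidden Markov Models, Grammars and Transducers

Suppose the scopes of the competing models lie in a known family $\mathcal R$. Every block in lemma 1 is then a member of $\mathcal R$ or the difference of two members. The proof of theorem 1 uses only tiles on these blocks. Both algorithms may therefore be restricted to

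$$K\le|\mathcal R|^2(2q)^L$$

tiles, which include the single-slot tiles because leaves have single-slot scopes. For fixed $q$ and $\epsilon$ they then run in time polynomial in $S$ and $|\mathcal R|$.

For HMMs and SCFGs on strings of a fixed length, the scopes are intervals. For $k$-way transducers with finitely many states and explicit output tables, on strings of fixed lengths, they are unions of $k$ intervals. So for fixed $k$ the globally optimal parameters of each of these models are matched to within $\epsilon$ per symbol in polynomial time. Taking $A$ to be a transducer's input tape gives the same guarantee for the conditional probability of its output.

### 5.2 Continuous Observations and Portfolios

The vectors $r_i$ need not be normalized. If $r_i(\sigma)$ is the density of the $i$th measurement under the $\sigma$th of $q$ given primitive models, then $Q$ is a density. It competes with every SFGM of size $S$ built over those primitives.

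If $r_i(\sigma)$ is the return of stock $\sigma$ in period $i$, then $\pi_i$ is a portfolio and $Q(x)$ is the wealth earned over an episode of $d$ periods. Likewise $F(x)$ is the wealth of an investor who divides capital among sequences of stocks according to $F$. After the number of episodes given in theorem 3, algorithm 2 has a log return within $\epsilon$ per period of the best such investor of size $S$, chosen in hindsight.

### 5.3 Error Correcting Codes

Say that a binary code has *complexity $S$* if it is the support of an SFGM of size $S$. Dynamic programming on the graph then performs maximum likelihood decoding. A trellis generates every codeword in the same order, whereas an SFGM need not. Earlier converses treat convolutional codes [23, 6], trellises [14], and realizations of linear codes on a fixed graph [11]. Our argument follows theirs in extracting a short block code.

In this subsection logarithms are to base two. Fix a binary symmetric channel with crossover probability $0<p<1/2$, and let

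$$E_0(\beta)=\beta-(1+\beta)\log\big(p^{1/(1+\beta)}+(1-p)^{1/(1+\beta)}\big).$$

As $\beta$ goes from $0$ to $1$, the ratio $E_0(\beta)/\beta$ decreases from the capacity to the cutoff rate.

**Theorem 6** *Let $R$ lie strictly between the cutoff rate and the capacity, and let $\beta\in(0,1)$ satisfy $E_0(\beta)=\beta R$. Among binary codes of any length, with rate at least $R$ and complexity $S$, the least maximal error probability is $S^{-\beta+o(1)}$ as $S\to\infty$. Trellis codes attain it.*

proof: The upper bound is the convolutional coding theorem [23, 6]. For rational $R'$ and $0<\beta'\le1$ with $\beta'R'<E_0(\beta')$, it gives time-varying linear convolutional codes of rate $R'$ and every memory. With $W$ states and terminated at length $d$, they have error probability $O(dW^{-\beta'})$ for every codeword, and complexity $O(dW)$. Take $R'>R$ and $d=\Theta(\log^2W)$, so that termination costs $o(1)$ in rate. Then let $R'\to R$ and $\beta'\to\beta$.

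For the lower bound put

$$\delta=\frac{p^{1/(1+\beta)}}{p^{1/(1+\beta)}+(1-p)^{1/(1+\beta)}}.$$

Let $R_1=1-H_2(\delta)$, where $H_2$ is binary entropy, and let $E>0$ be the divergence in bits of a coin of bias $\delta$ from one of bias $p$. Substitution gives $E+\beta R_1=E_0(\beta)$, so $E=\beta(R-R_1)$. Fix $R_2\in(R_1,R)$ and put $L=\lceil\log S/(R-R_2)\rceil$.

For each codeword choose a run that produces it. Working upward, mark a product node whenever more than $L$ of its leaves lie below no previously marked node. Fewer than $d/L$ nodes are marked. Assign each leaf to the child of its nearest marked ancestor that contains it, or to the root if it has no marked ancestor. This partitions the slots into blocks of size at most $L$.

The set of marked nodes determines these blocks through its scopes. Two runs that contain the same marked set can exchange the portions that generate any one block. So the codewords produced by runs containing this set form a Cartesian product over the blocks.

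There are fewer than $S$ product nodes, and hence at most $S^{d/L}$ marked sets. One of these Cartesian products therefore has rate at least $R-(\log S)/L\ge R_2$. One of its factors is then a code of some length $\ell\le L$ with at least $2^{R_2\ell}$ words. Fixing the other blocks shows that the maximal error of the whole code is at least the optimal average error of this short code.

For $\ell$ above a constant, $\binom\ell{\lfloor\delta\ell\rfloor}\ge2\cdot2^{(1-R_2)\ell}$. There are only $2^\ell$ received words, so at least half of the pairs consisting of a codeword and an error of weight $\lfloor\delta\ell\rfloor$ are decoded wrongly. An error has that weight with probability $\Omega(2^{-\ell E}/\ell)$. For smaller $\ell$ the short code has at least two words, and its error is bounded below by a constant.

In either case the error is

$$\Omega(2^{-LE}/L)=S^{-\beta(R-R_1)/(R-R_2)-o(1)}.$$

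Let $R_2$ decrease to $R_1$. $\square$

### 5.4 Open Problems

Our learning guarantee is additive in $d$, so it says little when the best model spends far less than one nat per symbol. We do not know whether its loss can be matched to within a factor $1+\epsilon$ in quasi-polynomial time when the graph is unknown. Nor have we determined whether nonlinear time orderings help codes below the cutoff rate.
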